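# From single time point rates to the rate for an optimal dynamic treatment: a sharp worst-case law for sequentially randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the difficulty of learning an optimal dynamic treatment depends on the difficulty of its single time point problems. The setting is a sequentially randomized trial with a fixed number of binary treatments, a binary outcome, and an arbitrary dominated statistical model. Suppose that, for every $m$, the optimal decision at time $t$ can be learned with regret $O(m^{-a_t})$, $0<a_t\le 1/2$, from $m$ subjects whose later treatments are chosen optimally by an oracle. We show that the whole rule can be learned from $n$ ordinary subjects with regret $n^{-a^*}$, up to logarithms, where
$$a^*=\min\Big\{\min_t a_t,\ \min_{t<s}\frac{a_t(1+a_s)}{1+2a_t}\Big\},$$
and that in some models no estimator has a better exponent. Thus the slowest time point need not determine the rate. Two root-$n$ problems can combine into one with rate $n^{-3/8}$. However, the loss does not accumulate: for any fixed number of time points, at least three quarters of the slowest exponent is retained. We also give matching bounds under margin conditions and for general learning curves. The general estimator comes from a minimax theorem. For two time points, an explicit super-learner with an exponentially large library attains the displayed exponent.

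## 1 Introduction

Most estimators of an optimal dynamic treatment use backward induction (Murphy, 2003; Robins, 2004). One fits the last decision, acts as though the fit were optimal, and moves to the preceding decision. Each step then resembles a single time point problem, for which many methods and minimax rates are available.

Luedtke and van der Laan (2014) perform each step with a super-learner and obtain oracle inequalities at each time point. They point out that the rate at one time point is limited by the rates at those already fitted. This raises a basic question. If each decision can be learned at a given rate when the later ones are made correctly, how fast can the whole rule be learned?

The answers we know of concern particular methods or function classes. Murphy (2005) and Zhao et al. (2015) analyze Q-learning and outcome weighted learning. Sakaguchi (2021, 2024) obtains root-$n$ regret for classes of rules of bounded complexity, and Laha et al. (2024) obtain rates under smoothness and margin conditions. The bounds of Zhang et al. (2018) for decision lists deteriorate at earlier time points. Such analyses use the structure of the method to control its response to errors in the later fits. A rate for a single time point model gives no such control, because outcomes observed under an estimated later rule generally fall outside that model.

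In this article we answer the question for sequentially randomized trials with binary outcomes, in the worst case over dominated models and up to logarithms. There are two findings. First, the dynamic problem can be polynomially harder than all of its single time point problems, for every estimator. This can occur when the covariate distribution is known and each blip function is only required to lie in a given infinite-dimensional linear space. Second, the worst case is already attained by two of the time points, so the exponent does not keep shrinking as one moves backward.

Several of our tools have precedents. Running a learner on many relabelings and validating the results is the device of Hopkins et al. (2022). Ben-David et al. (2023) show that learnability need not imply robust learnability for classes of distributions. We use the chain rule for information as in Yang and Barron (1999), and we track information about a good decision, rather than about the whole distribution, as in Russo and Van Roy (2016). Hiding a nonsmooth functional by matching moments is due to Lepski et al. (1999). The main new step is Lemma 2, which compares the information in an optimally treated subject with the information in an ordinary one.

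Section 2 formulates the problem. Section 3 gives the super-learner for two time points, and Section 4 gives the general upper and lower bounds. Section 5 is a discussion. The longer proofs are in the Appendix.

## 2 Formulation of the problem

### 2.1 Data and regret

We observe i.i.d. copies of
$$O=(L(1),A(1),\dots,L(T),A(T),Y)\sim P\in\mathcal M,\qquad T\ge2.$$
The covariates take values in standard Borel spaces, and $Y\in\{0,1\}$. Each $A(t)\in\{0,1\}$ is a fair coin independent of the history $H_t=(L(1),A(1),\dots,L(t))$. A trial with other known treatment probabilities bounded away from zero reduces to this one by rejection sampling, at the cost of a constant factor in sample size. The distributions of the baseline and intermediate covariates may be unknown.

A rule $d=(d_1,\dots,d_T)$ assigns treatment $d_t(H_t)$ at time $t$. A subject *follows $d$ after $t$* if $A(s)=d_s(H_s)$ for all $s>t$. Given $(H_t,A(t))$, this has probability $2^{t-T}$. Define
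$$Q_t^d(h,a)=E_P[Y\mid H_t=h,\ A(t)=a,\ \text{follows $d$ after $t$}].$$
Let $d^*$ be the optimal rule given by backward induction, and write $Q_t=Q_t^{d^*}$. Then $Q_t\ge Q_t^d$ for every $d$. The blip function is $\bar Q_t(h)=Q_t(h,1)-Q_t(h,0)$, and $d_t^*=1\{\bar Q_t>0\}$.

Writing $E_PY_d$ for the mean outcome under $d$, define the regret and the regret at time $t$ by
$$R(d)=E_PY_{d^*}-E_PY_d,\qquad R_t(d_t)=E_P\big[|\bar Q_t(H_t)|\,1\{d_t(H_t)\ne d_t^*(H_t)\}\big].$$
Following a rule multiplies the density of a history by at most $2^T$. Switching from $d$ to $d^*$ one time point at a time therefore gives the standard bounds
$$R(d)\le2^T\sum_sR_s(d_s),\qquad E_P\big[(Q_t-Q_t^d)(H_t,A(t))\big]\le2^T\sum_{s>t}R_s(d_s).\tag{1}$$
Our target is the minimax regret $\mathcal R(N)=\inf_{\hat d}\sup_{P\in\mathcal M}E\,R(\hat d)$ over possibly randomized estimators based on $N$ subjects.

### 2.2 The single time point problems

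An *oracle observation* for time $t$ is a triple $(H_t,A(t),Y^*)$, where $(H_t,A(t))$ is distributed as in the trial and $Y^*$ is Bernoulli with mean $Q_t(H_t,A(t))$. This is what we would see if all later treatments were optimal.

We say that $\mathcal M$ has *learning curves* $r_1,\dots,r_T$ if, for each $t$ and $m$, some learner $\mathcal A_{t,m}$ maps $m$ i.i.d. oracle observations to a decision rule $\hat d_t$ with
$$\sup_{P\in\mathcal M}E\,R_t(\hat d_t)\le r_t(m).$$
The learner may use blip function estimation, weighted classification, or any other method. Nothing is assumed about its behavior on other data.

We allow a margin condition (Tsybakov, 2004): for some $\alpha\in[0,\infty)$ and $c_0\ge1$,
$$P(|\bar Q_t(H_t)|\le u)\le c_0u^\alpha\quad\text{for all }u>0,\ t\le T,\ P\in\mathcal M.\tag{2}$$
This is no restriction when $\alpha=0$. Put $\gamma=(1+\alpha)/(2+\alpha)$. Unless stated otherwise, constants $C$ depend only on $T,\alpha,c_0$.

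The following coupling depends on $P$, so it is used only in proofs.

**Lemma 1 (Repair).** *Take a subject who follows $d$ after $t$. If $Y=0$, change it to $1$ with probability $(Q_t-Q_t^d)/(1-Q_t^d)$, evaluated at $(H_t,A(t))$. The result is an oracle observation, and the probability of a change is at most $2^T\sum_{s>t}R_s(d_s)$.*

*Proof.* Following $d$ after $t$ is independent of $(H_t,A(t))$. The change raises the conditional mean from $Q_t^d$ to $Q_t$. Now apply (1). ∎

## 3 A super-learner for two time points

Let $T=2$. We do not know which outcomes need repair, so we put every possible repair in the library. Split $6n$ subjects into samples of sizes $n$, $4n$ and $n$.

1. Apply $\mathcal A_{2,n}$ to the first sample to obtain $\hat d_2$.
2. In the second sample, take the first $n$ subjects who follow $\hat d_2$. If there are fewer, return any rule. For each $m\le n$ and $S\subseteq\{1,\dots,m\}$, apply $\mathcal A_{1,m}$ to the first $m$ of them after setting the outcomes indexed by $S$ to one. Pair the result with $\hat d_2$ to obtain the candidate $d^{m,S}$.
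3. On the third sample, select the candidate $\hat d$ that maximizes the inverse probability weighted mean outcome minus $4\sqrt{c(m,S)/n}$, where $c(m,S)=\log\{n(n+1)\binom m{|S|}\}$.

We now state an oracle inequality whose benchmark is the performance of the learners on oracle data.

**Theorem 1.** *Fix any $P$, and let $r_t(m)$ bound the expected time $t$ regret of $\mathcal A_{t,m}$ on oracle observations under $P$. For $n\ge2$,*
$$E\,R(\hat d)\le C\min_{1\le m\le n}\Big\{r_1(m)+r_2(n)+\sqrt{\frac{\{1+m\,r_2(n)\}\log n}{n}}\Big\}.$$

*Proof.* Step 2 finds too few subjects with probability at most $e^{-n/2}$. The weighted outcomes lie in $[0,4]$, and $\sum_{m,S}e^{-c(m,S)}\le1$. By Hoeffding's inequality and a union bound, some penalized criterion exceeds its candidate's true mean outcome by more than $x$ with probability at most $e^{-nx^2/8}$. Hence, for any $(m,S)$ independent of the third sample,
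$$E\,R(\hat d)\le E\,R(d^{m,S})+4E\sqrt{c(m,S)/n}+Cn^{-1/2}.$$
Fix $m$ and let $S$ be the set of changes made by Lemma 1. Then $E\,R(d^{m,S})\le C\{r_1(m)+r_2(n)\}$ and $E|S|\le Cm\,r_2(n)$. Since $c(m,S)\le(|S|+2)\log(n+1)$, Jensen's inequality completes the proof. ∎

The procedure does not need to know the learning curves. Increasing $m$ improves the first time point learner, but also increases the number of repairs to be guessed. If $r_1(m)=r_2(m)=m^{-1/2}$, the best choice is $m\approx n^{3/4}$, and the regret is $n^{-3/8}$ up to a logarithm.

## 4 Multiple time points

Iterating this argument, with the regret already achieved in place of $r_2(n)$, gives the exponents $3/8$, $11/32$, and so on. The next theorem avoids this deterioration. Define
$$\Phi(n)=\max_t r_t(n)+\max_{t<s}\ \min_{1\le m\le n}\Big\{r_t(m)+\Big(\frac{m\,r_s(n)}{n}\Big)^{\gamma}\Big\}.$$

**Theorem 2.** *Suppose that $\mathcal M$ is dominated by a $\sigma$-finite measure, satisfies (2), and has learning curves $r_t(m)\ge1/m$. Then, for $n\ge3$,*
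$$\mathcal R(\lceil Cn\log n\rceil)\le C(\log n)^3\,\Phi(n).$$

The proof is in Appendix A. Its starting point is that all repairs needed in a complete backward induction can be recorded in one variable of small entropy. We show that $m$ oracle observations reveal only about $m\max_{s>t}r_s(n)$ nats about this variable. This bound involves the oracle rates at later time points, and not the slower rates achieved there.

The next theorem shows that $\Phi$ is the right quantity.

**Theorem 3.** *Let $T\ge2$ and $\alpha\in[0,\infty)$. Let $r_1,\dots,r_T$ be nonincreasing, with $m^{-\gamma}\le r_t(m)\le1$. There is a single model, with countable covariate spaces and a known covariate distribution, that has these learning curves, satisfies (2) for some $c_0=c_0(T,\alpha)$, and has*
$$\mathcal R\big(\lfloor n/(\log n)^{14}\rfloor\big)\ge(\log n)^{-C}\,\Phi(n)\quad\text{for all large }n.$$

The construction, in Appendix B, pairs rare subgroups that have large treatment effects with other subgroups that have small effects of the same sign. Oracle data identify the sign from the rare subgroup. In that subgroup, however, the effect operates through a later decision that is hard to learn. Errors in the later decision cost little directly, but they conceal how to treat the paired subgroup.

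For polynomial learning curves the two theorems give an exact exponent.

**Corollary 1.** *Let $0<a_t\le\gamma$ for each $t$, and define*
$$a^*=\min\Big\{\min_ta_t,\ \min_{t<s}\frac{\gamma\,a_t(1+a_s)}{\gamma+a_t}\Big\}.$$

*(a) Every dominated model that satisfies (2) and has learning curves $O(m^{-a_t})$ has $\mathcal R(n)=O(n^{-a^*}\log^Cn)$.*

*(b) Some such model has $\mathcal R(n)\ge n^{-a^*}\log^{-C}n$ for all large $n$. When $\alpha=0$, it can be taken to consist of all distributions with a given covariate distribution whose blip functions lie in given linear spaces.*

*(c) We have $a^*\ge\frac{1+\gamma}2\min_ta_t\ge\frac34\min_ta_t$.*

*Proof.* The terms $m^{-a_t}$ and $(mn^{-1-a_s})^\gamma$ balance at $m=n^{\gamma(1+a_s)/(\gamma+a_t)}$. If this exceeds $n$, their minimum sum is of order $n^{-a_t}$. Thus $\Phi(n)\asymp n^{-a^*}$, and Theorems 2 and 3 give (a) and (b). The claim about linear spaces is checked in Appendix B.5.

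For (c), let $a=\min_ta_t$. Each pair term is increasing in $a_t$ and $a_s$, so it is at least $a\gamma(1+a)/(\gamma+a)$. The factor multiplying $a$ decreases in $a$ and equals $(1+\gamma)/2$ at $a=\gamma$. ∎

For example, without a margin condition, root-$n$ rates at all time points give the worst-case exponent $3/8$ for every $T\ge2$. When $\alpha=1$, rates $n^{-2/3}$ at all time points give the exponent $5/9$.

## 5 Discussion

This article determined, up to logarithms, what single time point learning curves guarantee about an optimal dynamic treatment in a sequentially randomized trial. A general proof that the slowest time point sets the rate must use more than those curves, for instance robustness of the learners to misspecification. Without such information up to one quarter of the exponent can be lost, and no more. The loss vanishes as $\alpha\to\infty$.

Luedtke and van der Laan (2014) suggest coding a treatment with many levels as a sequence of binary treatments, and raise the concern that rates are inherited along the sequence. By Corollary 1, the guaranteed fraction of the slowest exponent does not depend on the length of the code. Our constants do grow at least exponentially with $T$, so this is a statement about fixed $T$.

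The lower bound is a worst case over models, and particular models can be easier. The estimator in Theorem 2 depends on the model and is not explicit, while that in Theorem 1 requires exponential computation. We do not know whether a computationally efficient reduction can attain the same exponent. Unknown treatment mechanisms are also left open.

# Appendix

## A Proof of Theorem 2

In this section $P$ is drawn from a finitely supported prior on $\mathcal M$, and expectations include this draw. We write $I$ for mutual information and $\mathrm{Ent}$ for Shannon entropy. We write $\mathrm h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm h^2\le\mathrm{KL}$. As an argument of $\mathrm h$ or $\mathrm{KL}$, a number in $[0,1]$ denotes a Bernoulli distribution.

### A.1 The information in an oracle observation

**Lemma 2.** *Let $G$ be a random element and let $\Gamma$ take finitely many values. Let $O$ be a subject and $Z$ an oracle observation for time $t$, each independent of $(G,\Gamma)$ given $P$. Suppose that a rule $\hat d$ is a function of $(G,\Gamma)$ and that $E\sum_{s>t}R_s(\hat d_s)\le\eta$. Then, for $n\ge3$,*
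$$I(\Gamma;Z\mid G)\le C\log n\,\{I(\Gamma;O\mid G)+\eta+1/n\}.$$

*Proof.* We may let $O$ and $Z$ share $X=(H_t,A(t))$, since this changes neither mutual information. By the chain rule, both contain the term $I(\Gamma;X\mid G)$. It is therefore enough to bound $I(\Gamma;Y^*\mid G,X)$ in terms of $J=I(\Gamma;O\mid G,X)$.

Let $\Pi_1$ and $\Pi_0$ be the conditional laws of $O$ given $(G,X,\Gamma)$ and given $(G,X)$. Then $J=E\,\mathrm{KL}(\Pi_1,\Pi_0)$. Given $G$, the rule $\hat d$ ranges over a finite list as $\Gamma$ varies. For $d$ in this list and $i=0,1$, define
$$q_i(d)=\Pi_i(Y=1\mid\text{follows $d$ after $t$}),\qquad v_i=\max_dq_i(d).$$
The conditioning event has probability $2^{t-T}$ under both laws. Data processing thus gives
$$\mathrm h^2(q_1(d),q_0(d))\le2^T\mathrm h^2(\Pi_1,\Pi_0)\quad\text{for every }d.$$
If $v_1\ge v_0$ and $d$ attains $v_1$, then $q_0(d)\le v_0\le v_1=q_1(d)$. Hellinger distance between Bernoulli laws increases as their means move apart, so $\mathrm h(v_1,v_0)\le\mathrm h(q_1(d),q_0(d))$. The case $v_1<v_0$ is symmetric. Hence $E\,\mathrm h^2(v_1,v_0)\le2^TJ$.

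Let $q=E[Q_t(X)\mid G,X,\Gamma]$, the conditional mean of $Y^*$. Since $q_1(d)=E[Q_t^d(X)\mid G,X,\Gamma]$, optimality gives $q\ge v_1\ge q_1(\hat d)$. By (1),
$$E\,\mathrm h^2(q,v_1)\le2E(q-v_1)\le C\eta.$$
Let $v'$ be $v_0$ truncated to $[1/n,1-1/n]$. The triangle inequality gives $E\,\mathrm h^2(q,v')\le C(J+\eta+1/n)$.

Finally, $v'$ is a function of $(G,X)$, so
$$I(\Gamma;Y^*\mid G,X)\le E\,\mathrm{KL}(q,v')\le C\log n\;E\,\mathrm h^2(q,v').$$
The last step uses $x\log x-x+1\le C(\log n)(\sqrt x-1)^2$ for $0\le x\le n$. ∎

### A.2 Backward induction

By (1), it suffices to find, for each $t$, an estimator $\tilde d_t$ based on at most $Cn\log n$ subjects with
$$\sup_{P\in\mathcal M}E\,R_t(\tilde d_t)\le C(\log n)^3\Phi(n).\tag{3}$$
For $t=T$, ordinary subjects are oracle observations, and we use $\mathcal A_{T,n}$. Let $t<T$ and assume (3) at all later times. Fix $m\le n$, and put
$$\kappa=\max_{s>t}r_s(n)\ge1/n,\qquad\ell=\lceil32\log n\rceil.$$

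**Step 1: reduction to a prior.** Represent a randomized estimator by its probability $f(\text{data},h)\in[0,1]$ of assigning treatment at history $h$. Since $\mathcal M$ is dominated, these functions form a convex weak\*-compact subset of an $L^\infty$ space. For each $P$, the risk $E\,R_t$ is affine and weak\*-continuous in $f$. The minimax theorem (Sion, 1958) therefore shows that the minimax risk is attained and equals the supremum of the Bayes risks over finitely supported priors. Fix such a prior. It suffices to bound its Bayes risk.

**Step 2: a repaired backward induction.** Take a stream of independent subjects from $P$. For $s=T,\dots,t+1$ in turn, read new subjects until $n$ are found who follow the already constructed $\hat d_{s+1},\dots,\hat d_T$. Repair them by Lemma 1, and apply $\mathcal A_{s,n}$ to obtain $\hat d_s$. Given $P$ and everything constructed earlier, the repaired observations are i.i.d. oracle observations. Thus $E\,R_s(\hat d_s)\le\kappa$.

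Next collect and repair $\ell m$ subjects for time $t$ in the same way. Divide them into $\ell$ blocks and apply $\mathcal A_{t,m}$ to each. Let $\hat p(h)$ be the fraction of the resulting rules that assign treatment at $h$.

Let $\Gamma$ be the binary vector recording which outcomes were changed. It has at most $(T+\ell)n$ coordinates, each equal to one with probability at most $C\kappa$. Since a Bernoulli($p$) variable has entropy at most $p\log(e/p)$,
$$\mathrm{Ent}(\Gamma)\le C\ell n\,\kappa\log n.\tag{4}$$

Each subject read is retained with probability at least $2^{-T}$. So at most $C\ell n$ subjects are read, except with probability $1/n$. Let $D$ consist of:

- the first $C\ell n$ subjects of the stream, unrepaired;
- the random seeds for all runs of the learners, including those below;
- estimators $\tilde d_s$, $s>t$, satisfying (3) and computed on independent subjects.

If the construction needs more subjects than $D$ contains, replace $\hat d$ and $\hat p$ by zero. The construction can be replayed from $(D,\Gamma)$, so $\hat d$ and $\hat p$ are functions of $(D,\Gamma)$. Moreover $E\sum_{s>t}R_s(\hat d_s)\le C\kappa$.

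**Step 3: oracle data reveal little about $\Gamma$.** Given $P$, draw the following independently of each other and of $(D,\Gamma)$:

- subjects $O_1,\dots,O_{\ell n}$;
- oracle observations $\mathbf Z=(Z_1,\dots,Z_{\ell m})$ for time $t$;
- subjects $O_1',\dots,O_n'$.

Write $O_i'=(U_i,F_i)$, where $U_i$ is the history at time $t$ and $F_i$ is the rest of the trajectory. Let $U=(U_1,\dots,U_n)$ and $D_j=(D,U,O_1,\dots,O_j)$.

Lemma 2 gives
$$I(\Gamma;Z_i\mid D_j,Z_{<i})\le C\log n\,\{I(\Gamma;O_{j+1}\mid D_j,Z_{<i})+\kappa\}.$$
For fixed $i$, the mutual informations on the right sum over $0\le j<\ell n$ to at most $\mathrm{Ent}(\Gamma)$. Average over $j$, sum over $i$, and use (4). For some fixed $j$ we obtain
$$K:=I(\Gamma;\mathbf Z\mid D_j)\le Cm\kappa(\log n)^3.\tag{5}$$

Draw $\tilde{\mathbf Z}$ from the conditional law of $\mathbf Z$ given $(\Gamma,D_j)$, conditionally independently of everything else. By data processing,
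$$I(\tilde{\mathbf Z};F_1,\dots,F_n\mid D_j)\le I(\tilde{\mathbf Z};\Gamma\mid D_j)=K.$$
The chain rule now gives a fixed $i$ such that, with $G=(D_j,F_{<i})$,
$$I(\tilde{\mathbf Z};F_i\mid G)\le K/n.\tag{6}$$
Write $H=U_i$. For a random decision $\delta\in\{0,1\}$, define $\Lambda(\delta)=E[|\bar Q_t(H)|\,1\{\delta\ne d_t^*(H)\}]$.

**Step 4: $\tilde{\mathbf Z}$ yields a good decision.** Let $p_{\mathbf Z}$ and $p_{\tilde{\mathbf Z}}$ be the fractions of votes for treatment when $\mathcal A_{t,m}$ is applied to the $\ell$ blocks of $\mathbf Z$ and of $\tilde{\mathbf Z}$, using the same seeds for both. Let $p_P(h)$ be the probability under $P$ that one run on oracle data assigns treatment at $h$.

Given $P$, the history $H$ is independent of the blocks used for $\hat p$ and $p_{\mathbf Z}$. By Hoeffding's inequality, both $\hat p(H)$ and $p_{\mathbf Z}(H)$ are within $1/8$ of $p_P(H)$, except with probability $C/n$. By construction, $(p_{\tilde{\mathbf Z}}(H),\hat p(H))$ has the same law as $(p_{\mathbf Z}(H),\hat p(H))$. Its coordinates therefore differ by at most $1/4$, except with probability $C/n$. It follows that
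$$|p_{\tilde{\mathbf Z}}(H)-p_P(H)|\le3/8$$
except with probability $C/n$.

Let $\delta_1=1\{p_{\tilde{\mathbf Z}}(H)>1/2\}$. When the last display holds, $\delta_1$ can be wrong only if a single oracle run is wrong at $H$ with probability at least $1/8$. Hence
$$\Lambda(\delta_1)\le8r_t(m)+C/n.\tag{7}$$

**Step 5: a decision based on ordinary data.** For the subject $O_i'$, define
$$\Psi=2^{T-t+1}\{2A(t)-1\}\,Y\,1\{\text{follows $\tilde d$ after $t$}\}.$$
Then
$$E[\Psi\mid P,G,\tilde{\mathbf Z}]=Q_t^{\tilde d}(H,1)-Q_t^{\tilde d}(H,0)=\bar Q_t(H)+e,$$
where $E|e|\le C(\log n)^3\Phi(n)$ by (1) and the induction hypothesis.

Put $\Psi_1=E[\Psi\mid G,\tilde{\mathbf Z}]$, $\Psi_0=E[\Psi\mid G]$ and $\delta_0=1\{\Psi_0>0\}$. Pinsker's inequality and (6) give $E(\Psi_1-\Psi_0)^2\le CK/n$. Since $(\delta_1-\delta_0)\Psi_0\le0$,
$$\begin{aligned}
\Lambda(\delta_0)-\Lambda(\delta_1)&=E[(\delta_1-\delta_0)\bar Q_t(H)]\\
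&\le E[(\delta_1-\delta_0)(\Psi_1-\Psi_0)]+E|e|\\
&\le C\sqrt{\Pr(\delta_0\ne\delta_1)\,K/n}+E|e|.
\end{aligned}$$
Let $\Sigma=\Lambda(\delta_0)+\Lambda(\delta_1)$. Condition (2) gives
$$\Pr(\delta_0\ne\delta_1)\le\inf_{u>0}\{c_0u^\alpha+\Sigma/u\}\le C\Sigma^{\alpha/(1+\alpha)}.$$
Substituting and solving for $\Sigma$ yields
$$\Lambda(\delta_0)\le C\{\Lambda(\delta_1)+E|e|+(K/n)^\gamma\}.\tag{8}$$

The decision $\delta_0$ depends only on $H$, random seeds, and data from at most $Cn\log n$ ordinary subjects that are independent of $H$ given $P$. Viewed as a function of $H$, it is an estimator of the time $t$ rule, and its Bayes risk is $\Lambda(\delta_0)$. Insert (5) and (7) into (8), and choose $m$ to minimize $r_t(m)+(m\kappa/n)^\gamma$. This bounds the Bayes risk by $C(\log n)^3\Phi(n)$. Step 1 gives (3). ∎

## B Proof of Theorem 3

The population has one stratum for each sufficiently large power of two $n$. For this stratum put
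$$k=2\log_2n,\qquad w=k^{-2-2\alpha},\qquad\pi=k^6/n.$$
The stratum will have mass at most $2w$. We start from $n$ large enough that $\sum2w\le1/2$ and that the estimates below hold.

### B.1 Two distributions with matching moments

Let $x_j=(j-k/2-1/4)/k$ for $0\le j\le k$, so that $1/(4k)\le|x_j|\le1$. Put mass $2^{1-k}\binom kj$ on $x_j$, using even $j$ for one distribution and odd $j$ for the other. The difference between their expectations of a function is $2^{1-k}$ times its $k$th finite difference. Their moments of order less than $k$ therefore agree.

The sequence $(x_j)_+$ has only two nonzero second differences, $3/(4k)$ and $1/(4k)$, at indices $k/2-1$ and $k/2$. The two means of $x_+$ thus differ by
$$\Delta=\frac{2^{1-k}}{4k}\Big\{3\binom{k-2}{k/2-1}-\binom{k-2}{k/2}\Big\}\ge\frac1{4k^2}.$$
Label the distributions $\nu_+$ and $\nu_-$ so that $E_{\nu_\pm}x_+=\mu\pm\Delta/2$ for some $\mu\in[0,1]$.

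### B.2 The model

The covariate $L(1)$ names a cell. Later covariates are constant unless specified below. With $c=1/(4T)$, the outcome regression is
$$E[Y\mid H_T,A(T)]=\tfrac12+c\sum_{u=1}^TA(u)\beta_u(H_u),\qquad|\beta_u|\le1.$$
Every $\beta_u$ equals one unless specified below. Mass not assigned to a stratum goes to one further cell.

Let $\bar r=\max_ur_u(n)$. For $t<s$, let $m_{ts}$ be the largest integer $m\le n$ with $(m\,r_s(n)/n)^\gamma\le r_t(m)$, and put $\rho_{ts}=(m_{ts}r_s(n)/n)^\gamma$. If $m_{ts}=n$, the corresponding minimum in $\Phi(n)$ is at most $2\bar r$. Otherwise, evaluating at $m_{ts}+1$ shows that it is at most $4\rho_{ts}$. With $\rho=\max_{t<s}\rho_{ts}$, we get
$$\Phi(n)\le3\bar r+4\rho.\tag{9}$$

**Type I stratum.** Suppose that $\rho\le2k^{12}\bar r/w$. Choose $s$ with $r_s(n)=\bar r$. Use $\lfloor w\bar r/\pi\rfloor$ cells of mass $\pi$. There is at least one because $\bar r\ge n^{-\gamma}$ and $\gamma<1$. On each cell, $\beta_s$ is an unknown sign.

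**Type II stratum.** Otherwise choose $t<s$ attaining $\rho$, and put
$$m=m_{ts},\quad\kappa=r_s(n),\quad\varepsilon=(m\kappa/n)^{1/(2+\alpha)},\quad B=\lceil k^6n/m\rceil,\quad J=\lfloor w\kappa/(B\pi)\rfloor.$$
Then $\varepsilon^{1+\alpha}=\rho>\kappa$ and $k^{12}/m\le B\pi\le2k^{12}/m$. The case assumption and $\bar r\ge n^{-\gamma}$ imply $wm\kappa\ge2k^{12}$. Hence
$$J\ge1,\qquad J\ge\frac{wm\kappa}{4k^{12}}.\tag{10}$$
For each $g\le J$ create two cells.

- *Probe cell $g$* has mass $B\pi$. Here $L(s)$ is uniform on $\{1,\dots,B\}$, independently of the past, and $\beta_t=1-\mu$. When $L(s)=v$ and $A(t)=1$, let $\beta_s=\xi_{g,v}$, an unknown element of $\{x_0,\dots,x_k\}$.
- *Target cell $g$* has mass $w\varepsilon^\alpha/J$. Here $\beta_t=\varepsilon y_g$, where $y_g=B^{-1}\sum_v(\xi_{g,v})_+-\mu$.

The model consists of all parameter values, across all strata, with $|y_g|\ge\Delta/4$ for every $g$.

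In a probe cell, optimal treatment at time $s$ contributes $cB^{-1}\sum_v(\xi_{g,v})_+$ on average after $A(t)=1$, and $c$ after $A(t)=0$. The blip at time $t$ is therefore $cy_g$. Every other blip equals $c\beta_u$. In particular, the time $t$ blip in a target cell is $\varepsilon$ times that in its probe cell.

### B.3 Margin condition and learning curves

The probe cells of a stratum have total mass at most $w$ and blips of magnitude at least $c/(16k^2)$. Its target cells have total mass $w\varepsilon^\alpha$ and blips of magnitude at least $c\varepsilon/(16k^2)$. Each group contributes at most $k^{-2}(16u/c)^\alpha$ to the probability in (2). All other blips have magnitude $c$. Summing over strata proves (2).

Now suppose that we have $M$ oracle observations for time $u$. The signs to be learned are those on the following sets, to each of which we attach a threshold $m_*$:

- a Type I cell at time $s$, with $m_*=n$;
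- a probe cell at time $t$, with $m_*=m$;
- a set $\{\text{probe cell }g,\ L(s)=v,\ A(t)=1\}$ at time $s$, with $m_*=n$.

On each such set use the sign of $\sum\{2A(u)-1\}Y^*$, summed over the observations in the set. At time $t$, copy each probe decision to its target cell. Assign treatment everywhere else.

Consider a set with mass $p$, mean oracle outcomes $q_1,q_0$ in the two arms, and blip $b=q_1-q_0$. Chernoff's bound shows that the decision is wrong with probability at most
$$\{1-\tfrac p2(\sqrt{q_1}-\sqrt{q_0})^2\}^M\le\exp(-Mpb^2/8).\tag{11}$$
For all three kinds of set, $pb^2/8\ge k/m_*$. If $M\ge m_*$, the error probability is thus at most $e^{-kM/m_*}\le1/M$, and the stratum contributes at most $2w/M\le2w\,r_u(M)$ to $E\,R_u$.

If $M<m_*$, we use the largest possible loss in the stratum. At time $s$ it is at most $w\,r_s(n)$. At time $t$ it is at most $w(\kappa+\rho)\le2w\,r_t(m)$. By monotonicity the contribution is again at most $2w\,r_u(M)$. Summing over strata shows that the model has the required learning curves.

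### B.4 The lower bound

Fix a stratum $n$, fix the parameters of all other strata, and let $N\le n/k^{13}$. Regret is a sum of nonnegative contributions from the baseline cells, so it suffices to consider this stratum.

For Type I, draw the signs independently and uniformly. Each cell is unobserved with probability at least $1-N\pi\ge1/2$. Every estimator therefore has Bayes regret at least $cw\bar r/8$.

For Type II, draw independent uniform signs $\sigma_g$, and then draw the $\xi_{g,v}$ independently from $\nu_{\sigma_g}$. Let $\Omega$ be the event that $\sigma_gy_g\ge\Delta/4$ for all $g$. On $\Omega$ the parameters belong to the model. By Hoeffding's inequality,
$$\Pr(\Omega^c)\le Je^{-B\Delta^2/8}\le ne^{-k^2/128}=o(1).$$

Fix $g$ and the parameters of the other pairs. We claim that the laws of the data given $\sigma_g=+$ and $\sigma_g=-$ have total variation distance $o(1)$, uniformly in these choices.

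First replace $\beta_t$ by zero in target cell $g$. All outcome means lie in $[1/4,3/4]$. By (10), for every parameter value the Kullback–Leibler divergence due to this replacement is at most
$$CNw\varepsilon^{2+\alpha}/J\le CNk^{12}/n=o(1).$$
After the replacement, $\xi_{g,v}$ affects only the outcomes of subjects in probe cell $g$ with $L(s)=v$. Each of these groups has mass $\pi$. The probability that any of them contains $k$ or more subjects is at most $n(N\pi)^k/k!=o(1)$. Outside this event, the likelihood is a polynomial of degree less than $k$ in each $\xi_{g,v}$. By moment matching, its integrals under the two product priors agree. Together with Pinsker's inequality, this proves the claim.

It follows that any estimator's time $t$ decision in target cell $g$ disagrees with $\sigma_g$ with probability $1/2-o(1)$. This remains true after conditioning on $\Omega$. Under the conditioned prior, such a disagreement costs at least $c\varepsilon\Delta/4$ per unit mass. The Bayes regret is therefore at least
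$$\tfrac14\,w\varepsilon^\alpha\cdot c\varepsilon\Delta/4\ \ge\ \frac{cw\rho}{64k^2}.$$

For either type, (9) and the case assumption give $\mathcal R(N)\ge k^{-C}\Phi(n)$. For general $n$, apply this to the power of two in $(n/2,n]$ and use that $\Phi$ is nonincreasing. This proves Theorem 3. ∎

### B.5 Linear blip models

Let $\alpha=0$ and $r_u(m)=m^{-a_u}$ with $a_u\le1/2$. For each time $u$, consider the functions of $H_u$ that satisfy three conditions:

- they are constant on each set listed for time $u$ in Appendix B.3;
- on each target cell whose index $t$ equals $u$, they equal $\varepsilon$ times their value on the paired probe cell;
- they are constant on the remaining histories.

These functions form a linear space. Enlarge the model to all distributions with the same covariate distribution whose blips lie in these spaces. The lower bound still holds.

Use the learner of Appendix B.3, now also estimating the sign on the remaining histories. By (11),
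$$|b|\Pr(\text{wrong sign})\le\min\{1,2(Mp)^{-1/2}\}$$
for every $|b|\le1$. Each listed set has $p\ge1/m_*$, so a stratum contributes at most
$$2w\,m_*^{-a_u}\min\{1,2(m_*/M)^{1/2}\}\le4wM^{-a_u}.$$
The remaining histories contribute at most $2M^{-1/2}$. The enlarged model therefore has learning curves $O(M^{-a_u})$, which completes the proof of Corollary 1. ∎
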